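# CAUSALITY AND INVERTIBILITY OF ROUNDED INTEGER-VALUED ARMA (RINARMA(p,q)) PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The **RINARMA(p,q)** model rounds a linear ARMA predictor to the nearest integer and adds an integer noise. It contains the **RINAR(p)** model. Rounding destroys contraction, and the noiseless recursion may have many cycles. We prove that the classical root conditions for causality and invertibility nevertheless remain valid, at every order and for all real coefficients. We assume that the two polynomials are coprime and that the noise charges long enough runs of integers. Initial values are then forgotten *exactly*, in logarithmic time, if and only if the relevant polynomial has no zero in the closed unit disc. We deduce the strong consistency of least squares. Under an exponential moment, all but $O(\log^2 n)$ of the $n$ fitted residuals equal the true innovations. The main step is to show that random rounding removes every limit cycle of every stable linear recursion.

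**AMS classification code:** Primary 62M10, secondary 60J05, 62M20.

# 1 Introduction.

The **INAR** models of Al-Osh & Alzaid [1] (1987) are built on binomial thinning. Kachour & Yao [10] (2009) and Kachour [8] (2009) replaced thinning by the operator $\langle\cdot\rangle$ of rounding to the nearest integer. With moving average terms added, their equation is

$$X_t=\Big\langle \sum_{j=1}^p\alpha_jX_{t-j}+\sum_{j=1}^q\beta_j\varepsilon_{t-j}+\lambda\Big\rangle+\varepsilon_t, \tag{1}$$

where $(\varepsilon_t)$ is i.i.d. and integer-valued. We call (1) the **RINARMA(p,q)** model. The case $q=0$ is the **RINAR(p)** model of [8]. Put

$$A(z)=1-\sum_{j=1}^p\alpha_jz^j,\qquad B(z)=1+\sum_{j=1}^q\beta_jz^j .$$

The aim in [8] is an integer counterpart of the linear model, driven by the noise alone and having an integer-valued best predictor. In the linear theory, the corresponding properties rest on two theorems (Brockwell & Davis [2], Section 3.1). If $A$ has no zero in the closed unit disc, the stationary solution is a function of the present and past noise: it is *causal*. If $B$ has no such zero, the noise can be recovered recursively from the observations: the model is *invertible*.

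The stationarity results we know for rounded models concern invariant laws. Kachour [8] obtains a unique invariant law for an irreducible **RINAR(p)** chain with $\sum|\alpha_j|<1$; see also Kachour [9] (2014). Weiß & Zhu [16] (2024) consider ARMA models with a randomized rounding. They obtain a unique invariant law under the root condition on $A$, for a noise of full support. They adopt a root condition on the moving average part by analogy with the linear case, and note that invertibility is an open question for the thinning models.

A unique invariant law does not give causality, as the chain $X_t=X_{t-1}+\varepsilon_t \bmod 2$ shows. Nor does it give invertibility. For nonlinear models, such properties are usually derived from a contraction condition (Diaconis & Freedman [4], Wu & Shao [17]). Rounding does not preserve contraction: the map $x\mapsto\langle 0.9x\rangle$ has eleven fixed points.

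We prove both theorems for (1), on the whole of the classical parameter regions. Invertibility is understood, following Granger & Andersen [5] (1978), as the forgetting of initial values by the residual recursion. The conclusion is stronger than in the linear case, since the error becomes exactly zero after a finite time.

The proof reduces the problem to a linear recursion with random rounding. The use of randomness to suppress limit cycles is an old idea in digital filtering; see Kieburtz, Lawrence & Mina [11] (1977) and, for second-order filters, Liu [13] (1982). We know of no earlier proof that it succeeds for every stable recursion.

Our Fourier argument is inspired by the theory of self-affine tiles of Gröchenig & Haas [6] (1994), Lagarias & Wang [12] (1997) and Steiner & Thuswaldner [15] (2015). The idea of describing a minimal invariant set by translates of subspaces comes from Cerveau, Conze & Raugi [3] (1996). The height reduction theorem of He, Kirat & Lau [7] (2011) is also closely related. These works concern integer or rational data. Our coefficients are arbitrary real numbers, and we use none of their results.

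Section 2 states the forgetting theorem and its two ingredients. Section 3 derives causality and invertibility, and section 4 treats least squares. All proofs are in section 5.

## 1.1 Some notations

As in [8], ties are rounded away from zero. Thus $\langle x\rangle=\lfloor x+\frac12\rfloor$ for $x\ge0$ and $\langle x\rangle=\lceil x-\frac12\rceil$ for $x<0$. The norm $\|\cdot\|$ is the maximum norm. The positive constants $C,c$ may change from line to line.

A polynomial or power series $P=\sum P_jz^j$ acts on sequences by $(Px)_t=\sum_jP_jx_{t-j}$. A polynomial is *stable* if it has no zero in $|z|\le1$. Given $P=1-\sum_{j=1}^ka_jz^j$ of degree $k\geq 1$, we write $a=(a_1,\dots,a_k)$ and

$$M\xi=(a\cdot\xi,\xi_1,\dots,\xi_{k-1}),\qquad \mathbf e=(1,0,\dots,0).$$

The matrix $M$ is invertible, and $\mathbf e,M\mathbf e,\dots,M^{k-1}\mathbf e$ is a basis of $\mathbb R^k$. The eigenvalues of $M$ are the reciprocals of the zeros of $P$.

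The following standard lemma comes from the geometric decay of the coefficients of $1/P$.

**Lemma 1.** *Let $P$ be stable, of degree at most $k$, with $P(0)=1$. There are $C$ and $\rho\in(0,1)$ such that every real sequence satisfies*

$$|x_t|\le C\rho^t\max_{1\le j\le k}|x_{-j}|+C\max_{0\le s\le t}|(Px)_s|,\qquad t\ge0 .$$

*The constants are uniform on compact sets of such polynomials.*

Let $\theta=(\alpha,\beta,\lambda)$ and $Y_t=(X_t,\dots,X_{t-p+1},\varepsilon_t,\dots,\varepsilon_{t-q+1})$. Put $m(y;\theta)=\theta\cdot(y,1)$ and $m_t=m(Y_{t-1};\theta)$, so that (1) reads $X_t=\langle m_t\rangle+\varepsilon_t$. We write $\mathbb P_y$ for the law of the process started from $Y_{-1}=y\in\mathbb Z^{p+q}$.

For any two integer sequences $X,\varepsilon$, define the *phase*

$$v_t=m_t-(X_t-\varepsilon_t)+\tfrac12=(B\varepsilon)_t-(AX)_t+\lambda+\tfrac12 . \tag{2}$$

Let $I_t=[0,1)$ if $m_t\ge0$, and $I_t=(0,1]$ otherwise. Then (1) holds at time $t$ if and only if $v_t\in I_t$. In that case, for $|x|<|m_t|$,

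$$\langle m_t+x\rangle-\langle m_t\rangle=\begin{cases}\lfloor x+v_t\rfloor,& m_t>0,\\ \lceil x+v_t\rceil-1,& m_t<0.\end{cases} \tag{3}$$

In the *rational case*, all the $\alpha_j,\beta_j$ are rational and $b$ denotes their least common denominator. Otherwise we speak of the *irrational case*.

# 2 Forgetting of the initial values.

**Assumption [H]**

1. $p+q\ge1$, $\deg A=p$, $\deg B=q$, and $A$ and $B$ have no common zero.
2. The support of $\varepsilon_0$ contains arbitrarily long runs of consecutive integers.

The first condition is the usual one for ARMA models. The second holds for the Skellam, Poisson and negative binomial laws and their shifts. No moment is assumed.

Given the observations and integer guesses $\hat\varepsilon_{-1},\dots,\hat\varepsilon_{-q}$, the residuals are

$$\hat\varepsilon_t=X_t-\Big\langle\sum_{j=1}^p\alpha_jX_{t-j}+\sum_{j=1}^q\beta_j\hat\varepsilon_{t-j}+\lambda\Big\rangle,\qquad t\ge0. \tag{4}$$

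Causality and invertibility lead to the same *error recursion*

$$D_t=\langle m_t+a\cdot\mathbf D_{t-1}\rangle-\langle m_t\rangle,\qquad \mathbf D_t=(D_t,\dots,D_{t-k+1}). \tag{5}$$

With $P=A$, it is satisfied by $D=X'-X$ whenever $X'$ is a second solution of (1) with the same noise. With $P=B$, it is satisfied by $D=\varepsilon-\hat\varepsilon$.

By (3), the phases decide whether $a\cdot\mathbf D_{t-1}$ is rounded up or down. We first replace them by independent uniform variables.

**Theorem 1.** *Let $P=1-\sum_{j=1}^ka_jz^j$ be any stable real polynomial, and let $(U_t)$ be i.i.d. uniform on $[0,1)$. For every $\mathbf D_{-1}\in\mathbb Z^k$, the sequence*

$$D_t=\lfloor a\cdot\mathbf D_{t-1}+U_t\rfloor,\qquad t\ge0, \tag{6}$$

*is almost surely zero from some time on.*

The true phases need be neither independent nor uniform. However, a bounded noise can steer them from any state.

**Proposition 1.** *Assume part 1 of [H]. Let $n\ge1$, $u=(u_0,\dots,u_{n-1})\in(0,1)^n$ and $\delta,R>0$. There are integers $\ell,L$, not depending on $\lambda$, with the following property. For every initial state $y$ and every $i_0\in\mathbb Z$, there are integers $\varepsilon_0,\dots,\varepsilon_{\ell+n-1}\in[i_0-L,i_0+L]$ for which the solution of (1) satisfies, for $0\le t<n$:*

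1. *$|m_{\ell+t}|>R$;*
2. *$|v_{\ell+t}-u_t|<\delta$ in the irrational case, and $v_{\ell+t}\in b^{-1}(\lfloor bu_t\rfloor+I_{\ell+t})$ in the rational case.*

For an integer $K\ge1$, let $T_P(K)$ be the least $T\ge0$ such that *every* integer solution of (5) with $\|\mathbf D_{-1}\|\le K$ vanishes for all $t\ge T$. It is infinite if there is no such $T$, and zero if $P=1$. The next theorem is our main result.

**Theorem 2.** *Assume that [H] holds, and let $P=A$ or $P=B$.*

1. *If $P$ is stable, there are $C,c>0$ such that, for all $y$, $\lambda$, $K\geq1$ and $n\ge0$,*
$$\mathbb P_y\big(T_P(K)>C\log K+n\big)\le Ce^{-cn}.$$
2. *If $P$ has a zero on the unit circle, then $T_P(K)\ge K-\deg P$.*
3. *If $P$ has a zero in the open unit disc, then $T_P(K)=\infty$ for all large $K$.*

Thus logarithmic forgetting holds exactly on the classical region.

The proof of part 1 uses a single run in the support, whose length depends only on $(\alpha,\beta)$. No fixed length suffices for all coefficients. Indeed, let $X_t=\langle\beta\varepsilon_{t-1}\rangle+\varepsilon_t$ with $|\varepsilon_t|\le J$ and $1-\frac1{2J+2}<\beta<1$. Then $\hat\varepsilon_t=\varepsilon_t+(-1)^t$ solves (4) forever.

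Coprimality cannot be dropped either. If $A=B=1-0.9z$ and $\lambda=0$, then $X_t=\varepsilon_t+i$ is a stationary solution of (1) for each integer $|i|\le5$, whatever the noise.

# 3 Causality and invertibility of the RINARMA(p,q) process.

In this section the noise is indexed by $\mathbb Z$. A solution is *causal* if $X_t=\Phi(\varepsilon_t,\varepsilon_{t-1},\dots)$ for a fixed measurable $\Phi$. Such a solution is stationary and ergodic.

**Theorem 3.** *Assume that [H] holds and $\mathbb E\log^+|\varepsilon_0|<\infty$. If $A$ is stable, then:*

1. *Equation (1) has a causal solution $X$. Every solution on $\mathbb Z$ which is bounded in probability equals $X$ almost surely.*
2. *A solution started at time $0$ from any state almost surely equals $X$ from some time on.*
3. *Let $X^*$ be obtained by replacing $(\varepsilon_t)_{t<0}$ by an independent copy. If $\mathbb E|\varepsilon_0|^r<\infty$ with $r\ge1$, then for $t\geq0$,*
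$$\mathbb P(X_t\ne X_t^*)\le\mathbb E|X_t-X_t^*|^r\le Ce^{-ct}.$$

*If $A$ has a zero in the open unit disc, there is no causal solution.*

Part 3 is the geometric moment contraction property of [17]. For $q=0$, coprimality is automatic, so the theorem covers every **RINAR(p)** model with stable $A$ and a noise as in [H]. We do not decide whether a causal solution can exist when $A$ has zeros on the unit circle and none inside. By Theorem 2, it could not have logarithmic forgetting.

**Theorem 4.** *Assume that [H] holds and $B$ is stable.*

1. *For any initial state and any initial guesses, the residuals (4) satisfy $\hat\varepsilon_t=\varepsilon_t$ for all $t\ge T$, where $T$ has an exponential tail. The polynomial $A$ need not be stable.*
2. *If moreover $A$ is stable and $\mathbb E\log^+|\varepsilon_0|<\infty$, the causal solution satisfies, up to null sets,*
$$\sigma(X_s,\ s\le t)=\sigma(\varepsilon_s,\ s\le t).$$
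*If the noise is centered, then $\mathbb E(X_t\mid X_s,\ s<t)=\langle m_t\rangle$.*

So the best predictor from the infinite past is an integer. After a finite time, the recursion (4) computes it exactly from a finite sample.

# 4 Estimation of parameters

We observe $X_{-p},\dots,X_{n-1}$ from the causal solution with parameter $\theta_0=(\alpha^*,\beta^*,\lambda^*)$. Write $A_\theta,B_\theta$ for the polynomials associated with $\theta$. Let $\Theta\ni\theta_0$ be a compact set on which $B_\theta$ is stable. Let $\hat\varepsilon_t(\theta)$ be given by (4), with parameter $\theta$ and zero initial guesses. Choose any

$$\hat\theta_n=(\hat\alpha_n,\hat\beta_n,\hat\lambda_n)\in\arg\min_{\theta\in\Theta}\sum_{t=0}^{n-1}\hat\varepsilon_t(\theta)^2 .$$

The minimum is attained because the criterion is a non-negative integer. Put

$$\Delta_n=\sum_{t=0}^{n-1}\big(\hat\varepsilon_t(\hat\theta_n)-\varepsilon_t\big)^2 .$$

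This bounds the number of fitted residuals which differ from the true innovations.

**Theorem 5.** *Assume that [H] holds at $\theta_0$, that $A_{\theta_0}$ is stable, and that the noise is centered with finite variance. Then, almost surely:*

1. *$\Delta_n=o(n)$. If $\mathbb Ee^{s|\varepsilon_0|}<\infty$ for some $s>0$, then $\Delta_n=O(\log^2n)$.*
2. *$\hat\alpha_n\to\alpha^*$ and $\hat\beta_n\to\beta^*$.*
3. *In the irrational case, $\hat\lambda_n\to\lambda^*$. In the rational case, $\limsup|\hat\lambda_n-\lambda^*|\le1/b$.*

The dichotomy in part 3 is the one found in [8] for $q=0$, where the intercept is not identifiable in the rational case.

# 5 Proofs

The proof of Theorem 1 uses a dual Markov chain on $\mathbb R^k$. We begin with its possible paths.

For $i\in\mathbb Z$, the *move* with label $i$ is $\tau_i\xi=M\xi+i\mathbf e$. It is *admissible* at $\xi$ if the new first coordinate $a\cdot\xi+i$ does not belong to $\mathbb Z\setminus\{0\}$. The set of points at which a given finite word of moves is admissible is open.

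Call $\xi$ *free* if $a\cdot\xi\notin\mathbb Z$. At a free point, every move is admissible. At any other point exactly one move is admissible, and it gives first coordinate $0$. The *short move*, which gives a first coordinate in $[-\frac12,\frac12)$, is always admissible. Any $k$ consecutive short moves lead into $Q=[-\frac12,\frac12]^k$.

**Lemma 2.** *Let $P$ be stable of degree $k\geq1$, with $\gcd\{j:a_j\ne0\}=1$. From every point of $\mathbb R^k$, admissible paths come arbitrarily close to $0$.*

**Proof of Lemma 2**

Call a set *invariant* if it is non-empty, closed and preserved by admissible moves. Since admissibility is open, the closure of the set reachable from a point is invariant.

Suppose the lemma is false. Then some invariant set avoids $0$. Every invariant set meets the compact set $Q$, so Zorn's lemma gives a minimal invariant set $W$ with $0\notin W$. By minimality:

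$(*)$ From every point of $W$, admissible paths enter every non-empty relatively open subset of $W$.

*Step 1: the local structure of $W$.* For $\xi\in W$, consider the linear span of the differences of points of $W$ in an open ball around $\xi$. For small radii it does not depend on the radius. Denote it by $V(\xi)$. We have

$$V(\xi')\subset V(\xi)\ \text{ for }\xi'\in W\text{ near }\xi,\qquad MV(\xi)\subset V(\tau_i\xi)\ \text{ if }\tau_i\text{ is admissible at }\xi .$$

These inclusions and $(*)$ give $\dim V(\xi)\le\dim V(\xi')$ for all $\xi,\xi'\in W$. So the dimension is constant, and both inclusions are equalities.

Fix $\xi^0\in W$. For $t\in\mathbb Z$, put

$$V_t=M^tV(\xi^0),\qquad W_t=\{\xi\in W:V(\xi)=V_t\}.$$

A path of some length $n_0\ge1$ returns near $\xi^0$, so $V_{t+n_0}=V_t$ for all $t$. The sets $W_t$ are therefore non-empty and periodic in $t$. They are open and closed in $W$, and admissible moves send $W_{t-1}$ into $W_t$. Each $\xi\in W_t$ has a neighbourhood in $W$ contained in $\xi+V_t$.

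We claim that $V_0\ne\mathbb R^k$. For $\xi\in W$ we have $M^t\xi\to0\notin W$, so $\tau_0$ cannot be repeated admissibly forever. Hence $W$ is covered by the countably many hyperplanes $\{(M^t\xi)_1=i\}$, with $t\ge1$ and $i\in\mathbb Z\setminus\{0\}$. By Baire's theorem, one of them contains a non-empty relatively open subset of $W$. This proves the claim.

*Step 2: every $W_t$ contains a free point.* Let $F$ be the set of $t\in\mathbb Z$ such that $W_{t-1}$ contains a free point. It is periodic. It is non-empty, since otherwise $k$ moves would lead from $\xi^0$ to $0$.

Let $s\in F$. From a free point of $W_{s-1}$, take two infinite admissible paths whose first moves, made at time $s$, are $\tau_1$ and $\tau_0$. Let $\delta^{(s)}_t$ be the difference of their first coordinates at time $t$, and set $\delta^{(s)}_t=0$ for $t<s$. Then $\delta^{(s)}_s=1$. The sequence $\delta^{(s)}$ is supported in $F$, because both first coordinates vanish at times outside $F$. The sequence $P\delta^{(s)}$ is the difference of the labels, so it is integer-valued.

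This has the following consequence.

$(**)$ Let $\delta$ be a real sequence whose support is bounded below and contained in $F$. If $t\notin F$ and $(P\delta)_u\in\mathbb Z$ for all $u<t$, then $(P\delta)_t\in\mathbb Z$.

Indeed, suppose that the first non-zero term $\delta_u$ has $u<t$. Then $u\in F$ and $\delta_u=(P\delta)_u\in\mathbb Z$. Subtracting $\delta_u\delta^{(u)}$ removes this term, keeps the support in $F$, and does not change $P\delta$ modulo $1$. After finitely many subtractions the sequence vanishes at all times $u\le t$, which proves $(**)$.

Let $g\mathbb Z$, with $g\geq1$, be the group of periods of $F$. Put $\tilde P=\sum_{g\mid j}P_jz^j$. As $1/\tilde P$ is a formal power series in $z^g$, we can write

$$P/\tilde P=1+\sum_{t\geq1,\ g\nmid t}\kappa_tz^t .$$

We show by induction that every $\kappa_t$ is an integer. If $g\nmid t$, there is $s\in F$ with $s+t\notin F$, because $F+t\subset F$ would force equality for the periodic set $F$. The coefficient sequence of $z^s/\tilde P$ is supported in $F$. Applying $(**)$ to it at time $s+t$ gives $\kappa_t\in\mathbb Z$.

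The inverse series $\tilde P/P$ then has integer coefficients too. They tend to $0$ because $P$ is stable, so $\tilde P/P$ is a polynomial. Since $\deg\tilde P\le\deg P$, it equals $1$. The gcd assumption now gives $g=1$, that is, $F=\mathbb Z$.

*Step 3: a finitely generated group.* Let $\omega_t$ be the class of $M^{-t}\mathbf e$ in $\mathbb R^k/V_0$. Suppose that two words, with labels $i_s,\dots,i_t$ and $i'_s,\dots,i'_t$, send one point to two points whose difference lies in $V_t$. This difference is $\sum_u(i_u-i'_u)M^{t-u}\mathbf e$, so

$$\sum_{u=s}^t(i_u-i'_u)\,\omega_u=0. \tag{7}$$

The words need not be admissible for this.

Let $s\in\mathbb Z$ and let $\xi\in W_{s-1}$ be free. By $(*)$, there are admissible words $\sigma_0$ and $\sigma_1$, beginning with $\tau_0$ and $\tau_1$, which send $\xi$ into $W_{s-1}\cap(\xi+V_{s-1})$. By Step 1 their linear parts preserve $V_{s-1}$. Hence both words preserve the affine space $\xi+V_{s-1}$.

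Apply (7) to the two concatenations of $\sigma_0$ and $\sigma_1$. They have the same length, and their first labels differ by $1$. We obtain

$$\omega_s\in\mathbb Z\omega_{s+1}+\dots+\mathbb Z\omega_{s+h}$$

for some $h$. Since $M^{n_0}V_0=V_0$, such a relation can be shifted by any multiple of $n_0$. So one $h$ serves for all $s$.

By downward induction, the group $G=\mathbb Z\omega_1+\dots+\mathbb Z\omega_h$ contains $\omega_s$ for every $s\le h$. These vectors span $\mathbb R^k/V_0\ne\{0\}$. Thus $G$ is non-zero, finitely generated and torsion-free, and there is a non-zero homomorphism $\chi:G\to\mathbb Z$. Put $\chi_s=\chi(\omega_s)$ for $s\le h$.

*Step 4: the contradiction.* Let $s\le h-k$. From a fixed free point of $W_{s-1}$, apply $\tau_i$ and then $k$ short moves. For all $i\in\mathbb Z$, the end point lies in the compact set $W_{s+k}\cap Q$. By Step 1, this set is covered by finitely many translates of $V_{s+k}$. So there are pairs $i,i'$, with $i-i'$ arbitrarily large, whose end points differ by an element of $V_{s+k}$.

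The first coordinates of the two paths differ by $i-i'$ at time $s$, and by at most $1$ at the next $k$ times. Their labels at time $s+j$ therefore differ by $(i-i')P_j+O(1)$, for $0\le j\le k$. Apply $\chi$ to (7), divide by $i-i'$ and pass to the limit. We get $\sum_{j=0}^kP_j\chi_{s+j}=0$, that is,

$$(\chi_s,\dots,\chi_{s+k-1})=M(\chi_{s+1},\dots,\chi_{s+k}),\qquad s\le h-k .$$

These integer vectors tend to $0$ as $s\to-\infty$, so they eventually vanish. As $M$ is invertible, $\chi_s=0$ for all $s\le h$. Hence $\chi=0$, a contradiction. $\square$

**Proof of Theorem 1**

We may assume that $k=\deg P\geq1$. If $P(z)=\hat P(z^g)$, the subsequences of (6) along the residue classes modulo $g$ follow the recursion of the stable polynomial $\hat P$. So we may also assume the gcd condition of Lemma 2.

Put $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\Lambda(x)=\max(1-|x|,0)$. Then $\mathbb P(\lfloor x+U_0\rfloor=i)=\Lambda(i-x)$. The Fourier transform of $\Lambda$ is

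$$w(u)=\Big(\frac{\sin\pi u}{\pi u}\Big)^2,\qquad w(0)=1 .$$

Poisson summation gives, for all real $x,y$,

$$\sum_{i\in\mathbb Z}\Lambda(i-x)\,\mathrm e(iy)=\sum_{u\in y+\mathbb Z}w(u)\,\mathrm e(ux). \tag{8}$$

At $x=0$ this reads $\sum_{u\in y+\mathbb Z}w(u)=1$. So we can define a Markov chain $(\xi^{(n)})$ on $\mathbb R^k$ which goes from $\xi$ to $\tau_i\xi$ with probability $w(a\cdot\xi+i)$. Its moves of positive probability are exactly the admissible ones.

We show that $\xi^{(n)}\to0$ almost surely. Let $f(\xi)$ be the probability of this event when the chain starts from $\xi$. We have

$$f(\xi)\ge\prod_{t\ge1}w\big((M^t\xi)_1\big)\ge1-C\|\xi\|^2 ,$$

so $f\ge\frac12$ on an open neighbourhood of $0$. By Lemma 2, each point of $Q$ is sent into this neighbourhood by a word of positive probability. The end point and the probability of a word are continuous in the starting point, so compactness gives $\inf_Qf>0$. Each short move has probability at least $4/\pi^2$, hence $\inf_{\mathbb R^k}f>0$. By Lévy's zero-one law, $f(\xi^{(n)})$ converges almost surely to the indicator of $\{\xi^{(n)}\to0\}$. This event therefore has probability one.

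Now set $a_j=0$ for $j>k$, and define

$$[\xi,d]=\sum_{j,l=1}^ka_{j+l-1}\xi_jd_l .$$

This form is non-degenerate because $a_k\ne0$. With $S=\sum_{j,l} a_{j+l}\xi_jd_l$, we have

$$[\xi,(i,d_1,\dots,d_{k-1})]=i\,(a\cdot\xi)+S,\qquad[(u,\xi_1,\dots,\xi_{k-1}),d]=u\,(a\cdot d)+S .$$

Take $x=a\cdot d$ and $y=a\cdot\xi$ in (8). It shows that the transition operators of $(\mathbf D_t)$ and of $(\xi^{(n)})$ have the same effect on the function $\mathrm e([\xi,d])$. They act on different variables, so they commute. Iterating,

$$\mathbb E\,\mathrm e([\xi,\mathbf D_{n-1}])=\mathbb E_\xi\,\mathrm e([\xi^{(n)},\mathbf D_{-1}])\longrightarrow1 .$$

So the characteristic function of $\mathbf D_{n-1}$ tends to $1$ everywhere. Integrating it over a period cube gives $\mathbb P(\mathbf D_{n-1}=0)\to1$. Since $0$ is absorbing, the theorem follows. $\square$

Under part 1 of [H] we have $A\ne B$. Let $\gamma z^\nu$, with $\gamma\neq0$ and $\nu\ge1$, be the lowest term of $B-A$.

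**Lemma 3.** *Assume part 1 of [H]. There is $\ell\ge\nu$ such that, for every $n$, the set*

$$\Big\{\big((B\eta-Ax)_{\ell+t}\big)_{0\le t<n}\ :\ x,\eta\in\mathbb Z[z],\ \ B\eta-Ax\equiv0\bmod z^\ell\Big\}$$

*is dense in $\mathbb R^n$ in the irrational case, and equals $(b^{-1}\mathbb Z)^n$ in the rational case.*

**Proof of Lemma 3**

*Irrational case.* Let $\psi=B/A=\sum\psi_jz^j$. By coprimality, $(A,B)$ is the only solution of the linear system $A'\psi=B'$ with $A'(0)=1$, $\deg A'\le p$ and $\deg B'\le q$. If all the $\psi_j$ were rational, this solution would be rational. So there is a first index $\ell$ with $\psi_\ell$ irrational. We have $\ell\ge\nu$, since $\psi-1$ has order $\nu$.

Take the coefficients of $\eta$ to be multiples of a common denominator of $\psi_0,\dots,\psi_{\ell-1}$. Then $(\psi\eta)_t\in\mathbb Z$ for $t<\ell$. Modulo $1$, the coefficient $(\psi\eta)_{\ell+t}$ is $\psi_\ell\eta_t$ plus a function of $\eta_0,\dots,\eta_{t-1}$. Choose $\eta_0,\eta_1,\dots$ successively, and then $x$. We can make $\psi\eta-x$ vanish modulo $z^\ell$, with its next $n$ coefficients as close as we wish to any given values. Multiplication by $A$ acts on these $n$ coefficients by an invertible matrix, which proves the density.

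*Rational case.* Let $\mathcal J$ be the ideal of $\mathbb Z[[z]]$ generated by $bA$ and $bB$. Suppose that it contains no power of $z$. Then some prime ideal $\mathfrak p\supset\mathcal J$ does not contain $z$. By Bézout's identity in $\mathbb Q[z]$, $\mathcal J$ contains a non-zero integer. So $\mathfrak p$ contains a prime number $r$.

By the minimality of $b$, one of $bA,bB$ is non-zero modulo $r$. In $\mathbb F_r[[z]]$, it is a power of $z$ times a unit. Hence $z\in\mathfrak p$, a contradiction.

So $b^{-1}z^\ell=B\eta-Ax$ for some $\ell\ge\nu$ and $x,\eta\in\mathbb Z[[z]]$. Multiplying by an arbitrary integer polynomial and truncating gives every point of $(b^{-1}\mathbb Z)^n$. The reverse inclusion is clear. $\square$

**Proof of Proposition 1**

Decrease $\delta$ so that $\delta<u_t<1-\delta$ for all $t$. Take $\ell$ from Lemma 3 and put $N=\ell+n$. Choose a finite family $\mathcal C$ of pairs $(x,\eta)$ as in that lemma. In the irrational case, we require the corresponding vectors to come within distance less than $\delta$ of every point of $[-1,1]^n$. In the rational case, we require them to include every point of $(b^{-1}\mathbb Z\cap[-1,1])^n$.

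Let the integer $C_1$ bound $|\eta_t|$ and $|\sum_j\alpha_jx_{t-j}+\sum_j\beta_j\eta_{t-j}|$ for all $t$ and all pairs in $\mathcal C$. Fix an integer $h>(R+C_1)/|\gamma|$.

We first make $|m_t|$ large. Setting missing coefficients to zero, we have

$$m_t=\sum_{j=1}^t\alpha_j\langle m_{t-j}\rangle+\sum_{j=\nu}^t(\alpha_j+\beta_j)\varepsilon_{t-j}+(\text{a function of }y,\lambda,t).$$

By induction, $m_{s+\nu}$ equals $\gamma\varepsilon_s$ plus a function of $y,\lambda,\varepsilon_0,\dots,\varepsilon_{s-1}$. So we can choose successively $\varepsilon_s\in\{i_0-h,i_0+h\}$ in such a way that $|m_t|>R+C_1$ for all $t\ge\nu$.

Now add a pair $(x,\eta)\in\mathcal C$ to the resulting solution $(X,\varepsilon)$. The initial state is unchanged, and by (2) the phase $v_t$ increases by $(B\eta-Ax)_t$. For $t\geq\nu$, the quantity $m_t$ changes by at most $C_1$. So it keeps its sign, $I_t$ is unchanged, and $|m_t|>R$. We check that the new sequences solve (1) for $0\le t<N$, when the pair is chosen suitably.

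- For $t<\nu$, we have $x_t=\eta_t$, because $A(x-\eta)\equiv(B-A)\eta\equiv0\bmod z^\nu$. So $X_t-\varepsilon_t$, $v_t$ and $m_t$ are unchanged.
- For $\nu\le t<\ell$, both $v_t$ and $I_t$ are unchanged.
- For $\ell\le t<N$, the old phases lie in $[0,1]$. We can therefore choose the pair so that the new phases satisfy conclusion 2. In the rational case, this uses that a half-open interval of length $1/b$ meets every coset of $b^{-1}\mathbb Z$. Conclusion 2 implies $v_t\in I_t$.

The proposition holds with $L=h+C_1$. $\square$

**Proof of Theorem 2**

Every solution of (5) satisfies $|(PD)_t|\le1$. We may assume $k=\deg P\ge1$.

1\. By Lemma 1, there are $R_0$, depending only on $P$, and an integer $t_0\le C\log K+C$ such that

$$\|\mathbf D_{-1}\|\le K\ \Longrightarrow\ \|\mathbf D_{t-1}\|\le R_0\ \text{ for all }t\ge t_0. \tag{9}$$

By Theorem 1, there is $n_1$ such that, with positive probability, $n_1$ steps of (6) send all the integer vectors of norm at most $R_0$ to $0$. Choose a realization $u\in(0,1)^{n_1}$ of this event whose coordinates avoid the countable set $\mathbb Z+\sum_j\mathbb Za_j$. Along these finitely many trajectories, no argument of the floor is an integer. So there is $\delta>0$ such that the trajectories are unchanged when each $\lfloor x+u_t\rfloor$ is replaced by $\lfloor x+v\rfloor$ or $\lceil x+v\rceil-1$, with $|v-u_t|<\delta$.

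Apply Proposition 1 with these $u,\delta$ and with $R=R_0\sum|a_j|$. Put $N=\ell+n_1$. Consider a block of $N$ consecutive times, starting at or after $t_0$. Suppose that the noise on this block is the word which the proposition prescribes for the current state. By (9), formula (3) applies to (5) during the last $n_1$ times of the block.

In the irrational case, the choice of $\delta$ shows that (5) then follows the trajectories of (6) driven by $u$. The same holds in the rational case. There $x=a\cdot\mathbf D$ lies in $b^{-1}\mathbb Z$, and with $i=\lfloor bu_t\rfloor$,

$$\lfloor x+v\rfloor=\lfloor x+u_t\rfloor\ \text{ for }v\in\big[\tfrac ib,\tfrac{i+1}b\big),\qquad\lceil x+v\rceil-1=\lfloor x+u_t\rfloor\ \text{ for }v\in\big(\tfrac ib,\tfrac{i+1}b\big].$$

In both cases, all the solutions considered in (9) have $\mathbf D=0$ at the end of the block, and they stay there.

By [H], we can choose $i_0$ such that $\kappa=\min_{|i-i_0|\le L}\mathbb P(\varepsilon_0=i)>0$. Given the past, each block carries its prescribed word with probability at least $\kappa^N$. Hence

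$$\mathbb P_y\big(T_P(K)>t_0+jN\big)\le(1-\kappa^N)^j,\qquad j\ge0,$$

which proves part 1.

2 and 3. Let $P(\zeta)=0$ with $|\zeta|\le1$. Take a complex row vector $\phi$ with $\phi M=\zeta^{-1}\phi$ and $\|\phi\|=1$. Then $Z_t=\phi\mathbf D_t$ satisfies $|Z_t|\ge|\zeta|^{-1}|Z_{t-1}|-1$. Taking for $\mathbf D_{-1}$ a suitable coordinate vector multiplied by $K$, we have $|Z_{-1}|=K$. If $|\zeta|=1$, then $|Z_t|\ge K-t-1$, which gives part 2. If $|\zeta|<1$ and $K(|\zeta|^{-1}-1)\ge1$, then $|Z_t|\ge K$ for all $t$, which gives part 3. $\square$

**Proof of Theorem 3**

Let $A$ be stable, and let $\bar X=\lambda/A(1)+(B/A)\varepsilon$ be the linear ARMA process. The series converges almost surely by the logarithmic moment. Wherever (1) holds, we have $|(A(X-\bar X))_t|\le\frac12$.

1\. We use coupling from the past, in the manner of Propp & Wilson [14]. Let $X^{(n)}_t=\langle\bar X_t\rangle$ for $t<-n$, and continue by (1) from time $-n$. By Lemma 1, there is an integer $K$ such that $|X^{(n)}_t-\bar X_t|\le K/2$ for all $n$ and $t$. We can choose $K$ so that the same bound holds almost surely for every solution $X'$ which is bounded in probability. To see this, apply Lemma 1 from time $-n$; the term containing the initial values tends to $0$ in probability as $n\to\infty$.

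The initial state of $X^{(n)}$ is independent of $(\varepsilon_t)_{t\ge-n}$. Apply Theorem 2 with $P=A$ along $X^{(n)}$, recalling that it treats all initial errors of norm at most $K$ simultaneously. For $t\ge-n$, outside an event of probability at most $Ce^{-c(n+t)}$, we get

$$X_t^{(n)}=X_t^{(n')}\ \text{ for all }n'\ge n,\qquad X^{(n)}_t=X'_t .$$

So $X_t^{(n)}$ is almost surely constant for large $n$. Its limit $X_t$ solves (1) and equals $X'_t$. It is causal, because the construction uses only present and past noise and commutes with time shifts. Moreover,

$$|X_t-\bar X_t|\le K/2. \tag{10}$$

2\. From time $q$ on, the difference of the two solutions satisfies (5) with $P=A$. By Theorem 2, the forgetting times are almost surely finite for all sizes of the initial error.

3\. The difference $X^*-X$ also satisfies (5) from time $q$ on. Its initial value is integrable by (10), so it exceeds $e^{\delta t}$ in norm with probability at most $Ce^{-\delta t}$. For small $\delta>0$, Theorem 2 then gives $\mathbb P(X_t\ne X^*_t)\le Ce^{-ct}$. Finally,

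$$|X_t-X^*_t|\le|\bar X_t-\bar X^*_t|+K\,\mathbb 1_{X_t\ne X_t^*},$$

and the first term is geometrically small in $L^r$.

For the last assertion, let $A(\zeta)=0$ with $|\zeta|<1$, and suppose that $X$ is a causal solution. Multiply (2) by $\zeta^t$ and sum over $0\le t\le n$. The terms $X_s$ with $0\le s\le n-p$ cancel, and the boundary terms near $n$ tend to $0$ in probability. So $B(\zeta)\sum_{t\ge0}\zeta^t\varepsilon_t$ is within a constant distance of a function of $(\varepsilon_t)_{t<0}$. A sum of two independent variables is essentially bounded only if both are. Since $B(\zeta)\ne0$, it follows that $\varepsilon_0$ is bounded, contrary to [H]. $\square$

**Proof of Theorem 4**

Part 1 is Theorem 2 with $P=B$.

For part 2, put $\bar\varepsilon=(1/B)(AX-\lambda)$. By (2), $AX-\lambda$ differs from $B\varepsilon$ by at most $\frac12$. So the series converges and $|\bar\varepsilon_t-\varepsilon_t|\le C$. Start (4) at time $-n$ from the guesses $\langle\bar\varepsilon_s\rangle$, $s<-n$. The residual obtained at time $t$ is a function of $(X_s)_{s\le t}$. By Theorem 2, it equals $\varepsilon_t$ with probability tending to one as $n\to\infty$. Hence $\varepsilon_t$ is measurable with respect to $(X_s)_{s\le t}$, up to null sets.

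Causality gives the reverse inclusion. The formula for the predictor follows, since $m_t$ is a function of the past and $\varepsilon_t$ is independent of it. $\square$

**Proof of Theorem 5**

Write $A,B$ for the true polynomials, and put $D_t(\theta)=\varepsilon_t-\hat\varepsilon_t(\theta)$. This is a difference of two rounded predictors, so it is measurable with respect to $(\varepsilon_s)_{s<t}$. All sums below are over $0\le t<n$.

1\. By Theorem 4, $\sum\hat\varepsilon_t(\theta_0)^2=\sum\varepsilon_t^2+O(1)$ almost surely. The definition of $\hat\theta_n$ then gives

$$\Delta_n\le2\sum\varepsilon_tD_t(\hat\theta_n)+O(1). \tag{11}$$

Let $J_n=n$ in general, and $J_n=C\log n$, with $C$ large, under the exponential moment. By (10) and the Borel–Cantelli lemma, almost surely for large $n$, all the observations and innovations involved are bounded by $J_n$. Lemma 1 then bounds all the residuals by $C'J_n$, uniformly on $\Theta$, for a constant $C'\geq1$.

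Call two parameters equivalent if they give the same value of $\langle m(y;\theta)\rangle$ for all integer $y$ with $\|y\|\le C'J_n$. The classes in $\Theta$ are determined by polynomially many hyperplanes in a space of fixed dimension. So there is a deterministic set $\Theta_n$ of at most $n^C$ representatives. Almost surely for large $n$, equivalent parameters give the same residuals.

Fix $\delta>0$. By truncation, write $\varepsilon_t=\varepsilon'_t+\varepsilon''_t$, where $\varepsilon'_t$ is a bounded centered function of $\varepsilon_t$ and $\mathbb E(\varepsilon''_t)^2\le\delta$. By Hoeffding's lemma, for a small $s>0$ and every fixed $\theta$,

$$\exp\Big(s\sum\big(\varepsilon'_tD_t(\theta)-\tfrac14D_t(\theta)^2\big)\Big)$$

has expectation at most $1$. Markov's inequality, a union bound and the Borel–Cantelli lemma give, almost surely for large $n$,

$$\sum\varepsilon'_tD_t(\theta)\le\tfrac14\sum D_t(\theta)^2+Cs^{-1}\log n\qquad\text{for all }\theta\in\Theta_n. \tag{12}$$

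Also $\varepsilon''_tD_t\le\frac18D_t^2+2(\varepsilon''_t)^2$. Inserting these bounds in (11) gives $\limsup\Delta_n/n\le16\delta$. Hence $\Delta_n=o(n)$.

Under the exponential moment, $\mathbb Ee^{x\varepsilon_0}\le e^{Cx^2}$ for small $|x|$. Replace $D_t(\theta)$ by $0$ whenever its modulus exceeds $(C'+1)J_n$. This preserves measurability with respect to the past, and almost surely changes nothing for large $n$. The argument for (12) now applies with $\varepsilon'=\varepsilon$ and $s=c/\log n$. Then (11) gives $\Delta_n=O(\log^2n)$.

2\. Let $\mathcal S$ be the countable support of the law of $Y_0$, and let $y\in\mathcal S$. By ergodicity, $Y_{t-1}=y$ at a positive proportion of the times. By part 1, we have $D_t(\hat\theta_n)=\dots=D_{t-q}(\hat\theta_n)=0$ at all but $o(n)$ times $t<n$. So for large $n$ both hold at some time, and

$$\langle m(y;\hat\theta_n)\rangle=\langle m(y;\theta_0)\rangle .$$

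Almost surely, every limit point $\theta$ of $(\hat\theta_n)$ therefore satisfies the deterministic condition

$$|m(y;\theta)-\langle m(y;\theta_0)\rangle|\le\tfrac12\qquad\text{for all }y\in\mathcal S. \tag{13}$$

Fix any $\theta$ satisfying (13). Then $|(A_\theta X)_t-(B_\theta\varepsilon)_t-\lambda|\le\frac12$ almost surely. By (10), the variable $\big((A_\theta B/A-B_\theta)\varepsilon\big)_t$ is essentially bounded. It is a linear combination of independent unbounded variables, so all its coefficients vanish. Thus $A_\theta B=AB_\theta$, and part 1 of [H] gives $A_\theta=A$ and $B_\theta=B$.

3\. Condition (13) now says that $v_t+\lambda-\lambda^*\in[0,1]$ almost surely, where $v_t$ is the true phase. Apply Proposition 1 with $n=1$, starting from a state in $\mathcal S$. By part 2 of [H], the prescribed noise word has positive probability for a suitable $i_0$.

In the irrational case, the stationary law of $v_t$ therefore charges every open subinterval of $(0,1)$, and $\lambda=\lambda^*$. In the rational case, it charges both $[0,\frac1b]$ and $[1-\frac1b,1]$, and $|\lambda-\lambda^*|\le\frac1b$. As $\Theta$ is compact, the theorem follows. $\square$
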